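# Global Stabilization of Circular Formations From Relative Headings Alone: An Exact Criterion, Balancing on Unknown Graphs, and the Limits of Splay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which circular formations can be stabilized by identical unit-speed agents with second-order rotational dynamics, when each agent knows the desired circle and receives only the unlabeled relative headings of its neighbors in a fixed, connected, undirected graph. Control laws are locally Lipschitz and may use bounded private memory and private noise. Convergence is required with probability one from every initial state. For any finite family of graphs, we prove that a set of formations is stabilizable if and only if it can be certified by one-hop heading measurements. A smooth memoryless law with vanishing noise then suffices. Given only a degree bound, one such law balances every connected network of at least four agents. For $K\ge2$, one law cancels the first $K$ phase harmonics on every connected network of at least $2K+3$ agents. Both thresholds are optimal when the degree bound is at least $2K+1$. One law depending only on $N$ stabilizes the splay state on all Hamiltonian graphs with $N$ vertices. In contrast, for $N\ge5$, no law in the class stabilizes any symmetric pattern other than synchronization on all connected graphs with $N$ vertices. No bound on the duration of the transient is claimed.

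## I. Introduction

Vehicles that monitor a region from a circular orbit must coordinate their positions along it [1]. In a *balanced* formation, their centroid stays at the center. If the first $K$ harmonics of their phases vanish, the average of their measurements equals the mean over the orbit for every trigonometric polynomial of degree at most $K$. In the *splay* formation, they are equally spaced. Each of these properties concerns the whole group, whereas a vehicle may sense only a few others.

Sepulchre, Paley and Leonard stabilized such formations by phase potentials, first with all-to-all communication [2] and then with limited communication [3]. Jain and Ghose [4] treated second-order rotational dynamics and sought balanced and symmetric formations when only orientations are exchanged. Their Laplacian laws are designed for circulant graphs, and the Lyapunov argument gives convergence to critical points of a potential. The desired formation need not be reached, even on a ring (see Remark 3).

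Several other approaches are available. Ring coupling is analyzed in [5], and certain noncirculant graphs with stable balanced states are constructed in [6]. General graphs are handled in [3] and [7] by auxiliary consensus variables, which must be transmitted and, for balancing, suitably initialized. If each agent is told its place in the formation, the designs of [8] apply. For synchronization, reshaped and randomized couplings give almost global or almost sure convergence without auxiliary variables [9], [10]. These works do not determine which formations are attainable from relative headings alone.

The main contribution of this paper is a necessary and sufficient condition for that problem. It applies to finite families of graphs and to locally Lipschitz, possibly randomized laws with bounded memory, which must converge from every initial state. The condition is combinatorial, and we use it to obtain the following results.

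1. Exact balancing requires no knowledge of the graph or its size, apart from a degree bound and a minimum number of agents. We find the optimal minimum.
2. The splay state is globally stabilizable on an unknown Hamiltonian graph of known size. Every symmetric pattern is globally stabilizable on a known connected circulant graph.
3. On an unknown connected graph of known size, the only stabilizable symmetric patterns are synchronization and three patterns with at most four agents. Every formation can nevertheless be approximated to any prescribed accuracy.

Some ideas come from distributed computing. Randomizing until all local constraints hold is the principle of [11]. Local certificates and their relation to silent self-stabilization appear in [12]–[14], and cutting and rejoining accepted configurations is a standard way to prove lower bounds [15]. In that literature, certificates are stored in registers that neighbors can read. Here the headings must carry the certificate while also forming the pattern, and they must be steered through the vehicle dynamics.

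Section II states the problem, and Section III proves the criterion. Section IV treats balancing, Section V treats symmetric patterns, and Section VI concludes.

## II. System Description and Problem Statement

### A. Agent Model

As in [4], there are $N\ge2$ agents with dynamics

$$
\dot r_k=e^{i\theta_k},\qquad \dot\theta_k=\omega_k,\qquad \dot\omega_k=u_k. \tag{1}
$$

They are to circle a given center $c_d$ at a given angular velocity $\Omega>0$. Define

$$
q_k=x_k+iy_k=\Omega e^{-i\theta_k}(r_k-c_d)+i,\qquad
\nu_k=\omega_k-\Omega,\qquad \phi_k=\theta_k-\Omega t.
$$

Agent $k$ can measure $q_k$ and $\nu_k$ in its own frame. Both vanish exactly when it follows the desired circle. Equation (1) becomes

$$
\dot x_k=(\Omega+\nu_k)y_k-\nu_k,\quad
\dot y_k=-(\Omega+\nu_k)x_k,\quad
\dot\phi_k=\nu_k,\quad \dot\nu_k=u_k. \tag{2}
$$

Collisions are not modeled, and several agents may have the same phase.

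### B. Notations

An *arrangement* is a point $\boldsymbol\theta\in\mathbb T^N$. It is *$K$-balanced* if

$$
\sum_{k=1}^N e^{im\theta_k}=0,\qquad m=1,\dots,K.
$$

Ordinary balancing is the case $K=1$. For a divisor $M$ of $N$, an *$(M,N)$-pattern* consists of $M$ equally spaced clusters of $N/M$ agents. The splay state is the $(N,N)$-pattern.

A *target* $\mathcal T$ is a set of arrangements, possibly of different lengths, that is invariant under common rotations and permutations of the agents.

### C. Limited Communication and Admissible Laws

All graphs are finite, simple, undirected and connected. We write $\mathcal N_k$ for the neighbors of $k$ and $\mathcal L$ for the Laplacian. The *view* of agent $k$ is the multiset

$$
Y_k=\{\theta_j-\theta_k:\ j\in\mathcal N_k\}.
$$

This is its only information about the other agents.

An *admissible law* is a pair of Itô equations

$$
d\nu_k=\mu\,dt+\eta\,dW_k,\qquad
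d\xi_k=\tilde\mu\,dt+\tilde\eta\,dW_k. \tag{3}
$$

The $W_k$ are independent Brownian motions of a fixed finite dimension. The private memory $\xi_k$ lies in a compact subset of a Euclidean space, which its equation leaves invariant. The four coefficients are functions of $(Y_k,q_k,\nu_k,\xi_k)$. They are the same for all agents and are locally Lipschitz for each size of the view. Deterministic laws are included. A law without $\xi_k$ is *memoryless*.

A law *stabilizes $\mathcal T$ on a family $\mathfrak G$ of graphs* if the following holds for every graph in $\mathfrak G$ and every initial state, including the memories. With probability one, the solution exists for all time, $(\boldsymbol q,\boldsymbol\nu)\to0$, and every limit point of $\boldsymbol\theta(t)$ belongs to $\mathcal T$. The law may depend on $\mathfrak G$, but the agents are not told which member is in use.

Given a set $\mathcal A$ of views, call agent $k$ *satisfied* if $Y_k\in\mathcal A$. An arrangement on a graph is *accepted* if all agents are satisfied. We call $\mathcal A$ a *certificate for $\mathcal T$ on $\mathfrak G$* if

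- **(C1)** every graph in $\mathfrak G$ has an accepted arrangement, and
- **(C2)** every accepted arrangement on a graph in $\mathfrak G$ belongs to $\mathcal T$.

We use two standard facts about stochastic differential equations. First, nonexplosive solutions with locally Lipschitz coefficients are pathwise unique, Markov, and continuous in probability with respect to the initial state.

Second, consider a Stratonovich equation with smooth, compactly supported coefficients. Suppose that replacing $\circ\,dW$ by $v(t)\,dt$, for some piecewise continuous $v$, steers the initial state into an open set at time $T$. Then the random solution lies in that set at time $T$ with positive probability. This follows from the Stroock–Varadhan support theorem [16].

## III. Control Design

We first turn a finite certificate into a feedback law. We then show that every stabilizing law yields a certificate.

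### A. The Control Law

Let $\mathcal A$ be a finite set of views, and let $C$ consist of their entries and the negatives of those entries. Choose smooth functions $f,\sigma,\chi$ as follows.

- The function $f$ on the circle satisfies $f(a)=0$ and $f'(a)=1$ for all $a\in C$.
- The function $\sigma$ of the view is nonnegative and vanishes exactly on $\mathcal A$.
- The function $\chi:\mathbb R\to[0,1]$ equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$.

The first $d$ power sums determine a multiset of size $d$, so one possible choice is

$$
\sigma(Y)=\prod_{\substack{Y'\in\mathcal A\\ |Y'|=|Y|}}\ \sum_{m=1}^{|Y|}
\Big|\sum_{a\in Y}e^{ima}-\sum_{a\in Y'}e^{ima}\Big|^2,
$$

where an empty product equals one. Put

$$
H_k=\tfrac12(|q_k|^2+\nu_k^2),\quad \chi_k=\chi(H_k),\quad
f_k=\sum_{a\in Y_k}f(a),\quad \sigma_k=\sigma(Y_k).
$$

The proposed law is

$$
d\nu_k=(-\nu_k+x_k+\chi_kf_k)\,dt+\chi_k\sigma_k\circ dW_k. \tag{4}
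$$

Its Itô form is smooth, admissible and memoryless. The terms $-\nu_k+x_k$ are the damping and beacon terms of [4], with particular gains. Note that $\sigma_k=0$ implies $f_k=0$.

By (2) and (4),

$$
dH_k=-\nu_k^2\,dt+\chi_k\nu_k(f_k\,dt+\sigma_k\circ dW_k).
$$

Thus $H_k$ cannot increase while it exceeds one. For every $b\ge1$, the compact set $\mathcal B_b=\{H_k\le b\text{ for all }k\}$ is invariant. The same is true for the control system given by (2) and

$$
\dot\nu_k=-\nu_k+x_k+\chi_k(f_k+\sigma_kv_k). \tag{5}
$$

### B. Reaching an Accepted Arrangement

A satisfied agent has no control authority in (5). The next lemma shows that this cannot trap the group.

**Lemma 1.** *Suppose that the graph has an accepted arrangement. For every initial state, the closure $R$ of the reachable set of (2), (5) contains a state with $\boldsymbol q=0$, $\boldsymbol\nu=0$ and $\boldsymbol\phi$ accepted.*

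*Proof.* The set $R$ is compact. By continuous dependence on initial states, it is forward invariant under every control.

*Step 1: Removing the coupling.* Fix an agent $\ell$ and a piecewise continuous function $w$. Consider a solution on $[0,T]$ of (2) and

$$
\dot\nu_k=-\nu_k+x_k+\delta_{k\ell}w(t) \tag{6}
$$

that starts in $R$. Assume that $\chi_\ell\sigma_\ell\ge c>0$ along it whenever $w\ne0$. We claim that it stays in $R$.

Apply to (5) the feedback

$$
v_k=-\frac{f_k}{\sigma_k+\varepsilon}
+\frac{\delta_{k\ell}w}{\max(\chi_\ell\sigma_\ell,c)}.
$$

The remaining coupling is $\chi_kf_k\varepsilon/(\sigma_k+\varepsilon)$. Since $f_k$ vanishes wherever $\sigma_k$ does, Dini's theorem shows that this tends to zero uniformly as $\varepsilon\downarrow0$. Without this term, the closed loop is locally Lipschitz, independent of $\varepsilon$, and has the given trajectory as a solution. Gronwall's inequality and the closedness of $R$ prove the claim.

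Take $w=0$. Then $\dot H_k=-\nu_k^2$, and $\nu_k\equiv0$ forces first $x_k\equiv0$ and then $y_k\equiv0$. By LaSalle's principle and compactness, the closed set

$$
\Phi=\{\boldsymbol\phi:\ (\boldsymbol q,\boldsymbol\nu,\boldsymbol\phi)=(0,0,\boldsymbol\phi)\in R\}
$$

is nonempty.

*Step 2: Moving one unsatisfied agent.* Let $\boldsymbol\phi\in\Phi$ with $\sigma_\ell(\boldsymbol\phi)>0$. In (6), take $w=a$ on $[0,1]$ and $w=0$ afterwards, with $|a|$ small. The coordinates $(q_k,\nu_k,\phi_k)$ of the other agents do not change.

The linearization in $(x_\ell,y_\ell,\nu_\ell)$ has the Hurwitz characteristic polynomial

$$
\lambda^3+\lambda^2+(\Omega^2+1)\lambda+\Omega^2.
$$

Hence these variables are $O(|a|e^{-c't})$ for some $c'>0$, and $\phi_\ell$ moves by $O(|a|)$. Step 1 therefore applies on every finite interval. Moreover,

$$
\frac{d}{dt}\Big(\phi_\ell+\nu_\ell+\frac{y_\ell}{\Omega}\Big)
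=w-\frac{\nu_\ell x_\ell}{\Omega}.
$$

The limiting displacement of $\phi_\ell$ is thus $a+O(a^2)$, and it is continuous in $a$. All sufficiently small displacements of $\phi_\ell$ consequently give points of $\Phi$.

Since $\Phi$ is closed, it contains every coordinate segment that meets it and along which the moving agent is unsatisfied. Let $U$ be the open set of arrangements in which all agents are unsatisfied. Any box in $U$ that meets $\Phi$ lies in $\Phi$. Hence $\Phi\cap U$ is both open and closed in $U$.

*Step 3: Excluding a trap.* Suppose that $\Phi$ contains no accepted arrangement. Choose a point of $\Phi$ with as many unsatisfied agents as possible. If some agent is satisfied, there is an edge joining a satisfied agent to an unsatisfied one. A small nonzero displacement of the latter makes the former unsatisfied, because $\mathcal A$ is finite. All unsatisfied agents remain so, which contradicts maximality. Thus $\Phi$ meets $U$ and has nonempty interior.

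Call a set $\{\phi_j-\phi_k=a\}$, with $jk$ an edge and $a\in C$, a *wall*. Let $D$ be the set of points lying on at most one wall. Distinct walls are disjoint or meet in codimension two, so $D$ is open, dense and connected.

We show that $\Phi\cap D$ is open. A point on no wall belongs to $U$, where Step 2 applies. Consider a point of $\Phi$ on exactly one wall, belonging to the edge $jk$. If $j$ and $k$ were both satisfied, both would have degree one. Then $N=2$ and the point would be accepted, contrary to assumption. One of them is therefore unsatisfied and can be moved to either side of the wall. In a small ball, the two sides are connected subsets of $U$, so both lie in $\Phi$. By closedness, so does the ball.

It follows that $D\subset\Phi$, and hence $\Phi=\mathbb T^N$. This contradicts the existence of an accepted arrangement. ∎

### C. Global Convergence

**Theorem 1.** *Let $\mathcal A$ be a finite certificate for $\mathcal T$ on a finite or infinite family $\mathfrak G$. Then (4) stabilizes $\mathcal T$ on $\mathfrak G$. With probability one, $(\boldsymbol q,\boldsymbol\nu)$ tends to zero and $\boldsymbol\phi$ tends to an accepted arrangement, exponentially fast with a random prefactor.*

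*Proof.* Fix a graph in $\mathfrak G$ and an accepted arrangement $\boldsymbol\phi^*$. Near its rotations, write $\boldsymbol\phi=\boldsymbol\phi^*+\psi\mathbf 1+\boldsymbol\delta$ with $\boldsymbol\delta\perp\mathbf 1$. Set $Z=(\boldsymbol x,\boldsymbol y,\boldsymbol\nu,\boldsymbol\delta)$. For small $Z$,

$$
\chi_k=1,\qquad f_k=-(\mathcal L\boldsymbol\delta)_k+O(|Z|^2),\qquad \sigma_k=O(|Z|^2).
$$

The last estimate holds because $\sigma_k$ is smooth and attains its minimum, zero, at $\boldsymbol\phi^*$. The Itô correction vanishes in this region, and

$$
dZ=(AZ+O(|Z|^2))\,dt+O(|Z|^2)\,dW.
$$

Along $\dot Z=AZ$, the positive definite function

$$
\tfrac12\big(|\boldsymbol x|^2+|\boldsymbol y|^2+|\boldsymbol\nu|^2+\boldsymbol\delta^T\mathcal L\boldsymbol\delta\big)
$$

has derivative $-|\boldsymbol\nu|^2$. If $\boldsymbol\nu\equiv0$, then $\boldsymbol\delta$ and $\boldsymbol x=\mathcal L\boldsymbol\delta$ are constant. This forces $\boldsymbol y=0$, then $\boldsymbol x=0$, and then $\boldsymbol\delta=0$. Therefore $A$ is Hurwitz.

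Choose a quadratic Lyapunov function $V$ for $A$. There are $c,\beta>0$ such that the generator applied to $V$ is at most $-cV$ on $\{V\le\beta\}$. Stopped on reaching $V=\beta$, the process $e^{ct}V(Z(t))$ is a nonnegative supermartingale. If $V(Z(0))<\beta/2$, the maximal inequality gives

$$
\mathbb P\big(V(Z(t))<\beta e^{-ct}\text{ for all }t\ge0\big)\ge\tfrac12. \tag{7}
$$

On this event, $\psi$ also converges exponentially, because $\dot{\boldsymbol\phi}=\boldsymbol\nu$.

Let $\mathcal U$ be the union of the open sets $\{V<\beta/2\}$ over the accepted arrangements. Let $\mathcal E$ be the convergence event in the theorem. By Lemma 1 and the support theorem, from each state of $\mathcal B_b$ the process lies in $\mathcal U$ at some fixed time with positive probability. This probability is lower semicontinuous in the initial state. Compactness, the Markov property and (7) give $p>0$ such that $\mathbb P_X(\mathcal E)\ge p$ for every $X\in\mathcal B_b$.

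The event $\mathcal E$ is invariant under time shifts. Writing $X(t)$ for the state and $\mathcal F_t$ for the history, we obtain

$$
\mathbb P(\mathcal E\mid\mathcal F_t)=\mathbb P_{X(t)}(\mathcal E)\ge p.
$$

By Lévy's zero–one law, the left side converges almost surely to the indicator of $\mathcal E$. Hence $\mathbb P(\mathcal E)=1$. The limit belongs to $\mathcal T$ by (C2). ∎

### D. Necessity of a Certificate

**Theorem 2.** *If an admissible law stabilizes $\mathcal T$ on $\mathfrak G$, then $\mathcal T$ has a certificate on $\mathfrak G$. If $\mathfrak G$ is finite, the certificate can be chosen finite.*

*Proof.* Fix a graph in $\mathfrak G$. For a full state $X$, including the memories, define

$$
J(X)=\mathbb E_X\int_0^\infty e^{-s}\min\{1,|\boldsymbol q(s)|+|\boldsymbol\nu(s)|\}\,ds.
$$

This function is continuous. For any solution, the Markov property and dominated convergence give $\mathbb E J(X(n))\to0$. Along a subsequence, therefore, $J(X(n))\to0$ almost surely.

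Choose a sample path on which this holds and stabilization occurs. Since the phases and memories lie in compact sets, the subsequence has a limit point $X^*$. It satisfies $J(X^*)=0$. Started at $X^*$, the network almost surely keeps $\boldsymbol q=0$ and $\boldsymbol\nu=0$ forever, so its views stay constant.

Each view $Y$ of $X^*$ thus has the following property. There is a memory value $\xi^Y$ such that, along the solution of the memory equation with frozen input $(Y,0,0)$ and initial value $\xi^Y$, the coefficients $\mu$ and $\eta$ vanish almost surely. By uniqueness in law, this holds for any driving Brownian motion.

Choose one such $X^*$ for each graph in $\mathfrak G$, and let $\mathcal A$ contain all their views. This gives (C1), and $\mathcal A$ is finite if $\mathfrak G$ is.

Now let $\boldsymbol\theta$ be accepted on any graph in $\mathfrak G$. Start agent $k$ with $q_k=\nu_k=0$ and memory $\xi^{Y_k}$. The frozen memory processes, together with $\boldsymbol q\equiv0$, $\boldsymbol\nu\equiv0$ and headings $\boldsymbol\theta+\Omega t\mathbf 1$, solve the closed-loop equations. By uniqueness, they are the solution. The law stabilizes $\mathcal T$, so $\boldsymbol\theta\in\mathcal T$. This gives (C2). ∎

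**Corollary 1.** *For any target $\mathcal T$ and any finite family $\mathfrak G$, the following are equivalent.*

1. *An admissible law stabilizes $\mathcal T$ on $\mathfrak G$.*
2. *A smooth memoryless law of the form (4) does so.*
3. *$\mathcal T$ has a finite certificate on $\mathfrak G$.*

**Remark 1.** Private memory therefore adds no stabilizable target on a finite family. Noise is essential in general. On a regular graph, a deterministic admissible law keeps identically initialized agents synchronized, so it cannot balance them.

## IV. Balanced Formations on Unknown Graphs

Define

$$
n_1=4,\qquad n_K=2K+3\quad(K\ge2).
$$

We construct a finite certificate for $K$-balancing that works for all sizes $N\ge n_K$. The network is divided into small groups, each of which is $K$-balanced. Within a group, the angle across an edge encodes the total harmonic content on one side of that edge.

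### A. Flexible Balanced Arrangements

Hong [17] showed that $K$-balanced arrangements other than regular polygons exist once there are at least $2K+2$ points. We need enough freedom to make all differences distinct.

**Lemma 2.** *For $n\ge2K+3$, there is a real-analytic family $(t_k)_{k\in\mathbb Z_n}$ of $K$-balanced arrangements, parametrized by a ball, such that the functions $t_j-t_k\pmod{2\pi}$ for ordered pairs $j\ne k$ are nonconstant and pairwise distinct.*

*Proof.* For small $\gamma\in\mathbb C$ and $b\in\mathbb R$, put

$$
g(t)=\begin{cases}\operatorname{Re}(\gamma e^{it/2}),&n\text{ odd},\\ b+\operatorname{Re}(\gamma e^{it}),&n\text{ even}.\end{cases}
$$

By the implicit function theorem, the equation

$$
\sin(nt/2)=g(t) \tag{8}
$$

has an analytic solution $t_k$ near each $2\pi k/n$, with $t_{k+n}=t_k+2\pi$.

Multiplying (8) by $2ie^{int/2}$ gives a monic polynomial equation of degree $n$ in $e^{it}$, whose roots are the $e^{it_k}$. Its other terms have degree at most $\lfloor n/2\rfloor+1\le n-K-1$. The first $K$ elementary symmetric functions of the roots vanish. By Newton's identities, the arrangement is $K$-balanced.

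Let $\zeta=-e^{i\pi/n}$ for odd $n$, and $\zeta=-e^{2\pi i/n}$ for even $n$. Setting $b=0$ in the odd case, we have

$$
t_k=\frac{2\pi k}{n}+\frac2n\big(\operatorname{Re}(\gamma\zeta^k)+b(-1)^k\big)+O(|\gamma|^2+b^2). \tag{9}
$$

The order of $\zeta$ is $n$, except when $n=2h$ with $h$ odd, where it is $h$. In that case, indices differing by $h$ are distinguished by $(-1)^k$. Hence every difference is nonconstant.

Suppose that two differences for distinct ordered pairs agree identically. Evaluating at zero parameters shows that the identity has the form

$$
t_{k+d}-t_k=t_{k+d+d'}-t_{k+d'}\pmod{2\pi},\qquad d,d'\not\equiv0\pmod n.
$$

By (9), $(\zeta^d-1)(\zeta^{d'}-1)=0$. Thus $n=2h$ with $h$ odd, and one of $d,d'$ equals $h$ modulo $n$. The coefficient of $b$ in (9) shows that the other is even. In either case, the identity can be rearranged as

$$
t_{k+h}-t_k=t_{l+h}-t_l\pmod{2\pi}, \tag{10}
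$$

where $l-k$ is even and nonzero modulo $n$.

Write $\gamma=\varepsilon e^{i\beta}$. Differentiating (8) gives $\partial t_k/\partial b=1/D_k$, where

$$
D_k=h\cos(ht_k)+\varepsilon\sin(t_k+\beta).
$$

At $b=0$, we have $t_{k+h}=t_k+\pi$ and $D_{k+h}=-D_k$. Differentiating (10) therefore gives $D_k=D_l$ at $b=0$. But there

$$
D_k=h(-1)^k+\varepsilon\sin(2\pi k/n+\beta)+O(\varepsilon^2).
$$

Equality for all $\beta$ and small $\varepsilon$ forces $k\equiv l\pmod n$, a contradiction. ∎

### B. One Law for All Sizes

**Theorem 3.** *For every $K\ge1$ and $\Delta\ge2$, one smooth memoryless law of the form (4) stabilizes $K$-balancing on all connected graphs with maximum degree at most $\Delta$ and at least $n_K$ vertices.*

*Proof.* By Theorem 1, it suffices to construct a finite certificate. Put $n_-=2K+3$ and $n_+=\Delta n_-^2$.

*Step 1: Choosing angles.* A *type* is a pair consisting of a tree on $\{1,\dots,n\}$, with $n_-\le n\le n_+$, and a color in $\{0,\dots,\Delta n_+\}$. A *symbol* is a type together with one of its vertices. There are finitely many symbols.

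Give each type an arrangement from Lemma 2, with its own parameters and its own common rotation. This assigns an angle $\alpha_s$ to each symbol $s$. We claim that the parameters can be chosen so that

$$
\text{the differences }\alpha_t-\alpha_s,\ s\ne t,\text{ are pairwise distinct modulo }2\pi. \tag{11}
$$

By analyticity, it is enough to show that no two differences agree identically.

A difference within one type is a nonconstant function of that type's parameters and does not depend on the rotations. By Lemma 2, it cannot agree identically with any other difference.

For a difference between two types, its dependence on the rotations identifies the ordered pair of types. An identity $\alpha_t-\alpha_s=\alpha_{t'}-\alpha_{s'}$ would then equate $\alpha_t-\alpha_{t'}$ and $\alpha_s-\alpha_{s'}$, which depend on independent parameters. Both would be constant, so $t=t'$ and $s=s'$. This proves the claim.

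Fix parameters satisfying (11). No difference in (11) is $0$ or $\pi$, since it differs from its own negative.

*Step 2: A local conservation test.* If $s,t$ are adjacent in the tree of a type, let $B(s,t)$ be the component containing $t$ after that edge is removed. For $1\le m\le K$, define

$$
F_m(\alpha_t-\alpha_s)=\sum_{w\in B(s,t)}e^{im(\alpha_w-\alpha_s)}.
$$

Set $F_m=0$ at all other angles. This is well defined by (11). Since every type is $K$-balanced,

$$
F_m(a)+e^{ima}F_m(-a)=0\quad\text{for all }a. \tag{12}
$$

Let $\mathcal A$ consist of the views $Y$ that have at most $\Delta$ entries, all among the differences in (11), and satisfy

$$
1+\sum_{a\in Y}F_m(a)=0,\qquad m=1,\dots,K. \tag{13}
$$

This set is finite. On any graph, (12) cancels the two contributions of each edge and gives

$$
\sum_k e^{im\theta_k}\Big(1+\sum_{j\in\mathcal N_k}F_m(\theta_j-\theta_k)\Big)=\sum_k e^{im\theta_k}.
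$$

Every accepted arrangement is therefore $K$-balanced, which is (C2).

*Step 3: Existence of an accepted arrangement.* Let the graph have at least $n_-$ vertices. Choose a maximal collection of disjoint connected sets of $n_-$ vertices. Every component of the remainder has fewer than $n_-$ vertices and is adjacent to a chosen set. Attach it to one such set. This partitions the graph into connected groups whose sizes lie between $n_-$ and

$$
n_-+\Delta n_-(n_--1)\le n_+.
$$

Each group is adjacent to at most $\Delta n_+$ others. Color the groups so that adjacent groups have different colors, and choose a numbered spanning tree in each. Every agent now has a symbol $s$. Give it phase $\alpha_s$.

By (11), each $F_m$ vanishes on all edges outside the chosen trees. The branches at an agent partition the other members of its group. The left side of (13) is thus $e^{-im\alpha_s}$ times the $m$th power sum of that group, which is zero. This proves (C1) for $N\ge2K+3$.

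*Step 4: The case $K=1$, $N=4$.* Choose $a,a'$ so that the nine angles

$$
\pi,\quad \pm a,\quad \pi\pm a,\quad \pm a',\quad \pi\pm a'
$$

are distinct and do not occur in (11). Allow these as additional entries of views. Put

$$
F_1(\pi)=F_1(-a)=F_1(\pi-a)=-1,\qquad F_1(a)=e^{ia},\qquad F_1(\pi+a)=-e^{ia},
$$

and leave $F_1$ zero at the four angles involving $a'$. Equation (12) still holds, so (C2) is preserved.

A connected graph on four vertices is a star or has a perfect matching. On the star, give the center phase $0$ and the leaves phases $\pi,a,\pi+a$. Otherwise, give the matched pairs phases $(0,\pi)$ and $(a',\pi+a')$. In both cases, (13) holds at every vertex. ∎

### C. Optimality of the Threshold

**Theorem 4.** *If $\Delta\ge2K+1$, no admissible law stabilizes $K$-balancing on all trees with maximum degree at most $\Delta$ and at least $n_K-1$ vertices.*

*Proof.* Suppose that such a law exists, and take a certificate from Theorem 2. Consider an accepted arrangement on the star with $n=n_K-1$ vertices, rotated so that the center has phase zero.

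Let $E_m$ be the elementary symmetric functions of the $e^{i\theta_k}$. Newton's identities give $E_1=\dots=E_K=0$, and $E_{n-m}=E_n\overline{E_m}$. Hence $\prod_k(z-e^{i\theta_k})$ is a polynomial in $z^h$, where $h=3$ if $K=1$ and $h=K+1$ otherwise. The multiset of phases is invariant under rotation by $a=2\pi/h$. In particular, there are leaves at $a$ and $-a$.

Take a second copy of the star and rotate it by $a$. Delete a leaf at phase $a$ from the first copy and a leaf at phase $0$ from the second. Join the centers by an edge. Every remaining agent has its original view, so the arrangement is accepted. The new tree has $2n-2\ge n$ vertices and obeys the degree bound. However,

$$
\sum_k e^{i\theta_k}=-e^{ia}-1\ne0,
$$

because $h\ge3$. This contradicts (C2). ∎

**Remark 2.** Networks of three agents can be balanced by a law designed for that size, as Theorem 6 shows. The proof above shows that no admissible law balances both the three-vertex path and the four-vertex path.

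## V. Symmetric Patterns Around the Common Circle

Symmetric patterns have no continuous freedom in which to encode information. Their stabilizability depends on what is known about the graph.

### A. Hamiltonian and Circulant Graphs

**Theorem 5.** *A smooth memoryless law of the form (4) exists for each of the following tasks.*

1. *Given $N\ge3$, stabilize the splay state on all Hamiltonian graphs with $N$ vertices.*
2. *Given a connected circulant graph with $N$ vertices and a divisor $M$ of $N$, stabilize the $(M,N)$-pattern on that graph.*

*Proof.* For the first task, accept the views with at most $N-1$ entries in which every entry is a multiple of $2\pi/N$ and at least one equals $2\pi/N$. Numbering the agents along a Hamiltonian cycle gives (C1). In an accepted arrangement, the set of occupied phases is invariant under rotation by $2\pi/N$. With only $N$ agents, it must be the splay state. This gives (C2).

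For the second task, identify the vertices with $\mathbb Z_N$, so that $k$ is adjacent to $k+s$ for $s$ in a generating set $S=-S$. Accept only the view $\{2\pi s/M:s\in S\}$, counted with multiplicity. The arrangement $\theta_k=2\pi k/M$ gives (C1).

After a rotation, any accepted arrangement takes values in $(2\pi/M)\mathbb Z_M$. Let $N_a$ be the number of agents in class $a$, and let $m_s$ be the number of elements of $S$ congruent to $s$ modulo $M$. Counting ordered adjacent pairs in classes $a$ and $a+s$ gives

$$
N_am_s=N_{a+s}m_{-s}.
$$

For $s\in S$, we have $m_s=m_{-s}>0$, so $N_a=N_{a+s}$. Since $S$ generates $\mathbb Z_M$, all classes have equal size. This gives (C2), and Theorem 1 applies to both tasks. ∎

*Example 1:* For the first task, one may use (4) with

$$
f(a)=\frac{\sin Na}{N},\qquad
\sigma(Y)=\sum_{a\in Y}(1-\cos Na)+\prod_{a\in Y}\Big(1-\cos\Big(a-\frac{2\pi}{N}\Big)\Big).
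$$

The agents need not know the graph or any Hamiltonian cycle in it.

**Remark 3.** The pattern law in Theorem 5 of [4] does not have this global property. Its phase potential is a sum over edges of one even, nonconstant trigonometric polynomial in $\theta_j-\theta_k$. On an even ring, let the phases alternate between $0$ and a minimizer of that polynomial. This is a global minimum of the potential, isolated up to rotation. The corresponding circular motion is Lyapunov stable. An open set of initial states therefore never approaches a pattern with $M\ge3$.

### B. Arbitrary Connected Graphs

**Theorem 6.** *Let $N\ge2$, and let $M$ divide $N$. An admissible law, which may depend on $M$ and $N$, can stabilize the $(M,N)$-pattern on all connected graphs with $N$ vertices if and only if*

$$
M=1\qquad\text{or}\qquad (M,N)\in\{(2,2),(3,3),(2,4)\}.
$$

*Proof.* We apply Corollary 1 and measure phases in units of $2\pi/M$.

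*Sufficiency.* For $M=1$, accept the views with at most $N-1$ entries, all zero. For $(2,2)$, accept $\{1\}$.

For $(3,3)$, accept $\{1\}$, $\{-1\}$ and $\{1,-1\}$. Every splay arrangement is accepted. Conversely, each connected graph on three vertices has a vertex of degree two, whose view forces splay.

For $(2,4)$, accept $\{0\}$, $\{1\}$, $\{0,1\}$ and $\{0,1,1\}$. A satisfied vertex of degree three forces two equal clusters. If there is no such vertex, the graph is a path or a cycle, in the order $v_1,v_2,v_3,v_4$. The views at $v_2$ and $v_3$ force $v_1,v_3$ to differ and $v_2,v_4$ to differ. This proves (C2).

For (C1), we need two equal clusters that separate the two neighbors of each degree-two vertex. On the path and cycle, use $0,0,1,1$. On a triangle with a pendant edge, let that edge be one cluster. On the complete graph minus an edge, separate the two vertices of degree three. On the star and the complete graph, any equal split works.

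*Necessity.* Let $\mathcal A$ be a certificate. In an accepted arrangement on the $N$-vertex star, the center is adjacent to every other member of the pattern. Consequently,

$$
\{a\}\in\mathcal A\quad\text{for every difference }a\text{ between two agents of the pattern}. \tag{14}
$$

Suppose that $M\ge3$ and $N\ge4$. Put $j=\lfloor N/2\rfloor$, so that $j>N/M$. Take a path on $N-j$ vertices, join a new vertex $w$ to $j$ of them, and attach $j-1$ leaves to $w$. This graph has $N$ vertices and hence an accepted arrangement.

Delete $w$ and its leaves. To each of its $j$ former neighbors on the path, attach a new leaf with the phase of $w$. The path vertices retain their views, and the new leaves are satisfied by (14). We obtain an accepted arrangement on a tree with $N$ vertices in which more than $N/M$ agents coincide. This contradicts (C2).

It remains to treat $M=2$ and $N\ge6$. Phases now lie in $\mathbb Z_2$, and (14) says that every leaf is satisfied. An accepted arrangement on the $N$-vertex path has an edge with difference one. Thus $\{1,y\}\in\mathcal A$ for some $y\in\mathbb Z_2$.

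Some connected graph with $N$ vertices has a vertex of degree $N-3$. Take the view of this vertex in an accepted arrangement, and form a star with that view at its center and center phase zero. The star is a $(2,N)$-pattern with two agents missing. It has at least $N/2-2\ge1$ leaves of phase one.

Extend one of these leaves by a path of two new vertices with successive phases $1+y$ and $y$. Both resulting degree-two vertices have view $\{1,y\}$, so the tree is accepted. By (C2), the two missing phases were different. The star therefore has $N/2-1\ge2$ leaves of phase one.

Now instead attach one new vertex of phase $1+y$ to each of two such leaves. This tree is also accepted. By (C2), the two missing phases were equal, a contradiction. ∎

### C. Approximate Patterns

The obstruction in Theorem 6 disappears under any positive tolerance.

**Theorem 7.** *For every $N\ge2$ and every nonempty open target $\mathcal T\subset\mathbb T^N$, one smooth memoryless law of the form (4) stabilizes $\mathcal T$ on all connected graphs with $N$ vertices.*

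*Proof.* For each connected graph $G$ on $\{1,\dots,N\}$, choose $\boldsymbol\alpha^G\in\mathcal T$. Since $\mathcal T$ is open, we can make all differences $\alpha_j^G-\alpha_k^G$, over all $G$ and all ordered pairs $j\ne k$, distinct. Let $\mathcal A$ consist of the views of $\boldsymbol\alpha^G$ on $G$, for all $G$. This finite set satisfies (C1).

Let $\boldsymbol\theta$ be accepted on a connected graph with $N$ vertices. The view of each vertex identifies a unique label $(G,k)$. If it sees a neighbor at $\alpha_j^G-\alpha_k^G$, that neighbor sees the opposite difference and must have label $(G,j)$.

Thus $G$ is the same at all vertices, and the labeling maps each neighborhood onto a neighborhood of $G$. Since $G$ is connected, the labeling is surjective, and hence bijective. It preserves phase differences along edges. Therefore $\boldsymbol\theta$ is a rotation and permutation of $\boldsymbol\alpha^G$. This proves (C2), and Theorem 1 applies. ∎

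## VI. Conclusions

On a finite family of graphs, global stabilization by an admissible law is equivalent to the existence of a finite certificate. Under a degree bound, certificates give exact balancing without knowledge of the topology or size, provided that there are at least $n_K$ agents. They also give the splay state on Hamiltonian graphs and all symmetric patterns on known circulant graphs. On arbitrary connected graphs of known size $N\ge5$, nonsynchronized symmetric patterns can be approximated arbitrarily well but cannot be stabilized exactly.

The impossibility results concern locally Lipschitz laws with bounded memory and convergence from every initial state. They do not exclude discontinuous laws or laws that fail on a null set of initial states. The positive results use a random search whose transient may be very long. Quantitative convergence times, removal of the degree bound in Theorem 3, and collision avoidance are not addressed here.
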